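# SHARP SMOOTHNESS CONDITIONS FOR THE CONVERGENCE ORDERS OF INEXACT SECANT METHODS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $F$ be a nonlinear mapping between Banach spaces $X$ and $Y$, and let $x^*$ be a solution of

$$F(x)=0.$$

The chord (or secant) method replaces the derivative in Newton's method by a divided difference, that is, by an operator $[x,y;F]\in\mathcal L(X,Y)$ with $[x,y;F](y-x)=F(y)-F(x)$. When the linear equations are solved only approximately, the iterates satisfy

$$[x_{k-1},x_k;F](x_{k+1}-x_k)=-F(x_k)+r_k,\qquad k\ge1. \tag{1.1}$$

We ask how far the speed of the residuals $r_k$ determines that of the errors $e_k=x_k-x^*$.

For Newton's method with a Hölder continuous derivative, the answer is given in [4]; see also [3]. For a convergent sequence (1.1) in $\mathbb R^n$, Cătinaş [2, Theorem 3.9] showed that $(e_k)$ has $r$-order at least $\varphi=\frac{1+\sqrt5}2$ if and only if $(r_k)$ does. He assumed that $F'$ is Hölder continuous at $x^*$. To pass from the residuals to the errors, he also required bounded second order divided differences and an additional bound on two consecutive iterates.

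The exact method ($r_k=0$) is studied under Hölder conditions in [1] and [9]. For the Hölder exponent $p$, the known order is the positive root of $\tau^2=\tau+p$. Recent treatments of the scalar case are [6] and [7], the latter including semismooth functions and an inexact variant. More general continuity conditions are used in [5] to prove semilocal convergence. We know of no earlier smoothness condition that is necessary as well as sufficient for the residual characterization. The present paper gives such conditions.

**Definition 1.1.** [4], [8] *A sequence $y=(y_k)$ tending to zero has $r$-order at least $\tau>1$ if $\limsup\|y_k\|^{1/\tau^k}<1$. We denote by $\operatorname{ord}y$ the supremum of these $\tau$, or $1$ if there are none. The sequence has $q$-order at least $\tau$ if $\|y_{k+1}\|=O(\|y_k\|^\tau)$.*

**Definition 1.2.** *A modulus is a nondecreasing function $\omega:[0,\infty)\to[0,1]$ such that $\omega(0+)=0$, $\omega(1)=1$ and $\omega(t)/t$ is nonincreasing. We put*

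$$g(s)=-\ln\omega(\exp(-s)),\qquad h(s)=s-g(s),\qquad s\ge0.$$

Both $g$ and $h$ are nondecreasing and vanish at $0$. Hence $g$ is $1$-Lipschitz and $0\le g(s)\le s$. Moreover, $g(s)\to\infty$ as $s\to\infty$.

We say that $F$ is *of class $\omega$* if:

C1) $F(x^*)=0$;

C2) the Fréchet derivative $F'(x^*)$ exists and has a bounded inverse;

C3) for some $K$ and all $x,y$ near $x^*$, the operator $[x,y;F]$ is defined and

$$\|[x,y;F]-F'(x^*)\|\le K\,\omega\big(\max\{\|x-x^*\|,\|y-x^*\|\}\big).$$

If $F$ is $C^1$ and $\|F'(x)-F'(x^*)\|=O(\omega(\|x-x^*\|))$, then C3) holds for $[x,y;F]=\int_0^1F'(x+t(y-x))\,dt$. It also holds for the coordinatewise divided difference in $\mathbb R^n$, with partial derivatives used where coordinates coincide. By [2, Lemma 3.5], the mappings for which the equivalence is proved in [2] are of class $\omega(t)=t$.

Fix a modulus $\omega$ and a number $A_0\ge1$ with $g(A_0)>0$, and let

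$$I(a)=\int_{A_0}^a\Big(\frac1{g(s)}-\frac1s\Big)ds .$$

Consider the following statements, each asserted for all $F$ of class $\omega$ and all sequences (1.1) converging to $x^*$:

(A) $(e_k)$ has $r$-order at least $\varphi$ if and only if $(r_k)$ does;

(B) $\min\{\operatorname{ord}e,\varphi\}=\min\{\operatorname{ord}r,\varphi\}$;

(C) $\operatorname{ord}e>1$ if and only if $\operatorname{ord}r>1$.

Our main result, Theorem 3.1, shows that (A) holds exactly when

$$\int_0^{1/2}\frac{\ln(\omega(t)/t)}{t\ln^2t}\,dt<\infty .$$

No condition on the iterates other than convergence is needed. Theorem 3.6 shows that (B) holds exactly when $I(a)=o(\ln a)$, and (C) exactly when $I(a)=O(\ln a)$. Necessity refers to the whole class, since an individual mapping may behave better.

We also determine, for every modulus, the worst order of the errors compatible with a given order of the residuals (Theorem 3.3). It can be smaller than both the order of the residuals and the worst order of the exact method. Section 4 shows, under Lipschitz conditions, that the $q$-order characterization of [4] does not carry over to (1.1).

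Comparing errors with solutions of a difference equation is classical [8, Chapter 9]. The integral above has the form of the Brjuno–Rüssmann condition [11], which likewise makes the losses of a rapidly convergent iteration summable.

Below, $C$ denotes positive constants that may change from line to line, and $\asymp$ means equality up to bounded positive factors.

## 2. NUMBER OF STEPS OF INEXACT CHORD METHODS

We compare the iterates with a model sequence that depends only on the modulus. Fix $A_1>A_0$ and put

$$A_{k+1}=A_k+g(A_{k-1}),\qquad N(a)=\min\{k\ge1:A_k\ge a\}. \tag{2.1}$$

The $A_k$ increase strictly to infinity, and $A_{k+1}\le A_k+A_{k-1}\le2A_k$ for $k\ge1$. For a sequence $y$ tending to zero, let

$$\nu_y(a)=\min\{k\ge1:\|y_j\|\le\exp(-a)\text{ for all }j\ge k\},$$

$$\Lambda_y(a)=\sup_{0\le s\le a}\big(\nu_y(s)-N(s)\big)\ge0 .$$

Thus $\Lambda_y(a)$ is the largest number of steps by which $y$ lags behind the model on the way to the accuracy $\exp(-a)$.

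**Lemma 2.1.** *Let $F$ be of class $\omega$ and let the sequence (1.1) converge to $x^*$. Then $\|r_k\|=O(\|e_k\|+\|e_{k+1}\|)$. If $(e_k)$ is not eventually zero, put $a_k=-\ln\sup_{j\ge k}\|e_j\|$. There are $C_0>0$ and $k_0$ such that, for every $s\ge0$,*

$$a_{k+1}\ge\min\{s,\ a_k+g(a_{k-1})\}-C_0\qquad\text{for }k\ge\max\{k_0,\nu_r(s)\}. \tag{2.2}$$

*Proof.* Since $F(x_k)=[x^*,x_k;F]e_k$, relation (1.1) is equivalent to

$$[x_{k-1},x_k;F]e_{k+1}=r_k+\big([x_{k-1},x_k;F]-[x^*,x_k;F]\big)e_k. \tag{2.3}$$

This gives the first assertion. By C2) and C3), the divided differences near $x^*$ have uniformly bounded inverses. Hence

$$\|e_{j+1}\|\le C\max\big\{\|r_j\|,\ \omega(\max\{\|e_{j-1}\|,\|e_j\|\})\,\|e_j\|\big\}$$

for large $j$. Taking the supremum over $j\ge k$ and then logarithms gives (2.2). □

Our lower bounds use only scalar equations. A *test function* is a function $f\in C^1(\mathbb R)$ with $f(0)=0$, $f'(0)=1$ and $|f'(x)-f'(y)|\le C\omega(|x-y|)$. It is of class $\omega$, with $x^*=0$. Applying $f$ to each coordinate transfers the examples to every $\mathbb R^n$.

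If $f(x_k)=x_k(1+u_k)$ and $q_k=x_k/x_{k-1}\ne1$, then (2.3) becomes

$$D_kx_{k+1}=r_k+x_k\frac{u_{k-1}-u_k}{1-q_k},\qquad D_k=1+\frac{u_{k-1}-q_ku_k}{1-q_k}. \tag{2.4}$$

**Lemma 2.2.** *Let $0\le\sigma_{k+1}\le\sigma_k/4$ for $k\ge0$. There are a test function, an integer $k_1\ge0$ and a sequence (1.1) of nonzero numbers in $(-1,1)$ such that, for $k\ge1$,*

$$|r_k|\le\sigma_k,\qquad |x_k|\ge\sigma_{k+k_1},\qquad |x_k|\,\omega(|x_{k-1}|)\le|x_{k+1}|\le|x_k|/4 .$$

*Proof.* We construct the sequence first and the function afterwards. Choose $x_0>0$ with $\omega(x_0)\le1/40$ and $k_1$ with $\sigma_{k_1}\le x_0$. Let $x_1=x_0/4$, and always put $u_k=2(-1)^k\omega(|x_k|)$.

Suppose that $x_0,\dots,x_k$ have been chosen, and define $D_k$ by (2.4). Since $|q_k|\le1/4$ and $|u_{k-1}|,|u_k|\le1/20$, both $D_k$ and $D_k(1-q_k)$ lie in $[1/2,2]$. The numbers $u_{k-1}$ and $u_k$ have opposite signs, so

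$$y=\frac{x_k(u_{k-1}-u_k)}{D_k(1-q_k)}\qquad\text{satisfies}\qquad|x_k|\,\omega(|x_{k-1}|)\le|y|\le|x_k|/5 .$$

Take $x_{k+1}=y$ if $|y|\ge\sigma_{k+1+k_1}$, and $x_{k+1}=\sigma_{k+1+k_1}$ otherwise. The required bounds on $x_{k+1}$ hold. The residual determined by (2.4) satisfies

$$|r_k|=D_k|x_{k+1}-y|\le4\sigma_{k+1+k_1}\le\sigma_k.$$

Now let $\chi$ be a smooth function that vanishes outside $(1/2,2)$ and has $\chi(1)=1$. Set

$$f(x)=x+\sum_{k\ge0}u_k\,x\,\chi(|x|/|x_k|).$$

The sets $\{|x_k|/2<|x|<2|x_k|\}$ are disjoint, so $f(x_k)=x_k(1+u_k)$. Also $f'(0)=1$, because $u_k\to0$. The derivative $\theta_k$ of the $k$-th term satisfies $|\theta_k|\le C\omega(|x_k|)$ and $|\theta_k'|\le C\omega(|x_k|)/|x_k|$. Therefore

$$|\theta_k(x)-\theta_k(y)|\le C\omega(|x_k|)\min\{1,|x-y|/|x_k|\}\le C\omega(|x-y|).$$

At each point at most one $\theta_k$ is nonzero, so $f$ is a test function. □

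**Theorem 2.3.** *Let $\omega$ be a modulus.*

1) *If $F$ is of class $\omega$ and the sequence (1.1) converges to $x^*$, then there is a constant $C_0$ such that*
$$\nu_e(a-C_0)\le(1+o(1))N(a)+\Lambda_r(a),\qquad\text{as }a\to\infty.$$

2) *If $0\le\sigma_{k+1}\le\sigma_k/4$ for all $k$, then some test function has a sequence (1.1) converging to $0$, with $|r_k|\le\sigma_k$, such that*
$$\nu_e(a)\ge N(a)+\Lambda_\sigma(a)-O(1),\qquad\text{as }a\to\infty.$$

*Proof.* Write $T=\nu_e$.

1) If $(e_k)$ is eventually zero, then $T$ is bounded and there is nothing to prove. Otherwise $T(a)=\min\{k\ge1:a_k\ge a\}\to\infty$.

Fix an integer $m\ge1$. We first show that the constant in (2.2) costs at most two steps in every block of $m$. Precisely, for all sufficiently large $i$,

$$T(A_{i+m})\le\max\{T(A_i),\nu_r(A_{i+m+1})\}+m+2. \tag{2.5}$$

Denote the maximum by $n$, so that $n\ge k_0$ for large $i$. Put $\delta_0=\delta_1=0$ and $\delta_{l+1}=\delta_l+\delta_{l-1}+C_0$. We claim that

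$$a_{n+l}\ge A_{i-1+l}-\delta_l,\qquad0\le l\le m+2 .$$

For $l=0,1$ this follows from $a_{n+1}\ge a_n\ge A_i$. Suppose that it holds for $l-1$ and $l$, where $l\le m+1$. Since $g$ is nondecreasing and $1$-Lipschitz, (2.2) gives

$$a_{n+l+1}\ge\min\{A_{i+m+1},\ A_{i+l-1}+g(A_{i+l-2})-\delta_l-\delta_{l-1}\}-C_0\ge A_{i+l}-\delta_{l+1}.$$

This proves the claim. For large $i$ we have $A_{i+m+1}-A_{i+m}=g(A_{i+m-1})\ge\delta_{m+2}$. Thus $a_{n+m+2}\ge A_{i+m}$, which is (2.5).

If $A_{i+m+1}\le a$, then $\nu_r(A_{i+m+1})\le\Lambda_r(a)+i+m+1$. Induction in steps of $m$ therefore gives

$$T(A_i)\le\Lambda_r(a)+\Big(1+\frac2m\Big)i+C_m\qquad\text{whenever }A_{i+1}\le a.$$

Here $C_m\ge m+1$ is chosen to cover the finitely many initial values of $i$, and does not depend on $a$.

For large $a$, take $i=N(a)-2$ and $n=\max\{T(A_i),\nu_r(a)\}$. Then $A_{i+1}<a\le A_{i+2}\le A_i+2g(A_i)$ and $g(A_i)\ge2C_0$. By (2.2),

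$$a_{k+1}\ge\min\{a-C_0,\ a_k+g(A_i)/2\}\qquad\text{for }k\ge n+1,$$

so $a_{n+5}\ge a-C_0$. Since $\nu_r(a)\le\Lambda_r(a)+N(a)$, we obtain

$$T(a-C_0)\le\Lambda_r(a)+\Big(1+\frac2m\Big)N(a)+C_m+5 .$$

The assertion follows because $m$ is arbitrary and $N(a)\to\infty$.

2) Take the sequence of Lemma 2.2 and put $\alpha_k=-\ln|x_k|$. These numbers increase, $\alpha_{k+1}\le\alpha_k+g(\alpha_{k-1})$, and $T(s)\ge\nu_\sigma(s)-k_1$.

Let $\alpha_1<s\le a$, $n=T(s)-2$ and $j=N(s)$. Then $\alpha_n<\alpha_{n+1}<s\le A_j$, and induction gives $\alpha_{n+l}\le A_{j+l}$ for all $l\ge0$. If $N(a)>j$, the choice $l=N(a)-j-1$ yields $\alpha_{n+l}<a$. Consequently

$$T(a)-N(a)\ge T(s)-N(s)-2\ge\nu_\sigma(s)-N(s)-k_1-2 .$$

This is also true if $N(a)=j$, since $T$ is nondecreasing. It remains to take the supremum over $s$. The omitted values $s\le\alpha_1$ change it by a bounded amount. □

## 3. $r$-ORDERS OF INEXACT CHORD METHODS

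We begin with statement (A). It is the case $p=1$ of the following theorem, in which the monotonicity assumption holds for every modulus.

**Theorem 3.1.** *Let $0<p\le1$ and $\tau=\frac{1+\sqrt{1+4p}}2$, and let $\omega$ be a modulus such that $\omega(t)/t^p$ is nonincreasing. The following are equivalent:*

1) $\displaystyle\int_0^{1/2}\frac{\ln(\omega(t)/t^p)}{t\ln^2t}\,dt<\infty$;

2) *for every $F$ of class $\omega$ and every sequence (1.1) converging to $x^*$, the errors have $r$-order at least $\tau$ if and only if the residuals do.*

*If 1) fails, there is a test function with the following property. For all sufficiently small nonzero $x_0,x_1$ with $|x_0|\ne|x_1|$, the exact chord method converges to $0$ and $|x_k|^{1/\tau^k}\to1$.*

*Proof.* The function $h_p(s)=ps-g(s)$ is nonnegative and nondecreasing. The substitution $t=\exp(-s)$ turns 1) into $\int_1^\infty h_p(s)s^{-2}ds<\infty$. By monotonicity, for any fixed $c>0$ this is equivalent to

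$$\sum_k\tau^{-k}h_p(c\tau^k)<\infty. \tag{3.1}$$

Assume 1). By Lemma 2.1, the residuals inherit any $r$-order of the errors. For the converse, suppose that $\|r_k\|\le\exp(-c\tau^k)$ for some $c>0$ and all large $k$. We may assume that $(e_k)$ is not eventually zero. By (2.2), for large $k$,

$$a_{k+1}\ge\min\{c\tau^k,\ a_k+g(a_{k-1})\}-C_0. \tag{3.2}$$

Using (3.1), define

$$v_k=\frac12+\sum_{j\ge k}\frac{h_p(\tau^{j-1})+C_0}{\tau^{j+1}},\qquad\beta_k=v_k\tau^k .$$

The $v_k$ decrease to $1/2$; choose $k_2$ with $v_{k_2}\le1$. Since $\tau^2=\tau+p$, for $k>k_2$ we have

$$\beta_k+g(\beta_{k-1})-C_0\ge v_k(\tau^k+p\tau^{k-1})-h_p(\tau^{k-1})-C_0=\beta_{k+1}.$$

Take $n$ so large that (3.2) holds for $k\ge n$, that $a_{n+k_2}\ge\tau^{k_2+1}$, and that $c\tau^{n+k}-C_0\ge\tau^{k+1}$ for all $k\ge0$. Then $a_{n+k}\ge\beta_k$ for $k=k_2,k_2+1$. By (3.2) and induction, this holds for all $k\ge k_2$. Hence $\|e_{n+k}\|\le\exp(-\tau^k/2)$, and 2) is proved.

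Assume now that 1) fails. Put $w(t)=\sqrt{t^p\omega(t)}$ on $[0,1]$ and $w(t)=1$ for $t>1$. Then $w$ is a modulus, hence subadditive, and $w\le\omega$. It follows that

$$f(x)=x+\int_0^xw(|t|)\,dt=x(1+u(x)),\qquad u(x)=\int_0^1w(s|x|)\,ds,$$

is a test function. For $|x|\le1$, the value $u(x)$ is strictly increasing in $|x|$, and

$$u(x)\ge\tfrac12w(|x|),\qquad u(qx)\le|q|^{p/2}u(x)\quad\text{for }|q|\le1.$$

Start the exact method as in the statement. By (2.3),

$$|x_{k+1}|\le C\omega(\max\{|x_{k-1}|,|x_k|\})\,|x_k|\le|x_k|/2,$$

and by (2.4) no iterate vanishes. Thus $x_k\to0$, $q_k\to0$, $D_k\to1$ and $u(x_k)=o(u(x_{k-1}))$. Now (2.4) gives $|x_{k+1}|\ge\frac14|x_k|\,w(|x_{k-1}|)$ for large $k$. In terms of $\alpha_k=-\ln|x_k|$, this reads

$$\alpha_{k+1}\le\alpha_k+p\alpha_{k-1}-\tfrac12h_p(\alpha_{k-1})+\ln4 .$$

Since $p=\tau(\tau-1)$, the positive numbers $W_k=\tau^{-k}(\alpha_k+(\tau-1)\alpha_{k-1})$ satisfy

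$$W_{k+1}+\frac{h_p(\alpha_{k-1})}{2\tau^{k+1}}\le W_k+\frac{\ln4}{\tau^{k+1}} .$$

Therefore $(W_k)$ converges and $\sum\tau^{-k}h_p(\alpha_k)<\infty$. If the limit were positive, the inequality $W_k\le\tau^{1-k}\alpha_k$ would give $\alpha_k\ge c\tau^k$ for some $c>0$ and all large $k$. Then (3.1) would hold, contrary to our assumption.

Hence $\alpha_k/\tau^k\le W_k\to0$, that is, $|x_k|^{1/\tau^k}\to1$. The residuals are zero, so 2) fails. □

**Remark 3.2.** With $p=1$ and $\omega(t)=t$ we recover the equivalence of [2, Theorem 3.9], without the condition on two consecutive iterates.

Statement (A) also holds for $\omega(t)=t(1-\ln t)$, $t\le1$. This covers $f(x)=x+x^2\ln|x|$, whose second order divided differences are unbounded near $0$. If $h(s)=s/(\ln s)^\beta$ for large $s$, with $\beta>0$, then (A) holds exactly when $\beta>1$. Hölder conditions cannot distinguish between these moduli, since all of them are $O(t^p)$ for every $p<1$. □

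We turn to arbitrary moduli and arbitrary orders of the residuals. With the conventions $1/\ln1=\infty$ and $1/\ln\infty=0$, define $\Theta(\rho)$ for $1<\rho\le\infty$ by

$$\frac1{\ln\Theta(\rho)}=\limsup_{a\to\infty}\frac{S_\rho(a)}{\ln a},\qquad S_\rho(a)=N(a)+\sup_{1\le s\le a}\Big(\frac{\ln s}{\ln\rho}-N(s)\Big). \tag{3.3}$$

**Theorem 3.3.** *Let $\omega$ be a modulus and $1<\rho\le\infty$. If $F$ is of class $\omega$, the sequence (1.1) converges to $x^*$ and $\operatorname{ord}r\ge\rho$, then $\operatorname{ord}e\ge\Theta(\rho)$. Equality holds for some test function and some such sequence. For $\rho=\infty$ this sequence can be taken with $r_k=0$.*

*Proof.* If $\operatorname{ord}y>\tau>1$, then $\|y_k\|\le\exp(-\tau^k)$ for large $k$, and so $\nu_y(a)\le\ln a/\ln\tau+O(1)$. Conversely, if $\nu_y(a)\le\ln a/\ln\tau$ for large $a$, the choice $a=\tau^k$ shows that $\operatorname{ord}y\ge\tau$. Thus

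$$\frac1{\ln\operatorname{ord}y}=\limsup_{a\to\infty}\frac{\nu_y(a)}{\ln a}.$$

For each $\delta>0$ we therefore have $\nu_r(s)\le(1/\ln\rho+\delta)\ln s+C$ for $s\ge1$. Since $S_\rho(a)\ge N(a)-1$, the first part of Theorem 2.3 gives

$$\nu_e(a-C_0)\le(1+o(1))S_\rho(a)+\delta\ln a+O(1).$$

Dividing by $\ln a$, then letting $a\to\infty$ and $\delta\to0$, we get $\operatorname{ord}e\ge\Theta(\rho)$.

For equality, take $\sigma_k=\exp(-c\rho^k)$ with $c(\rho-1)\ge\ln4$, or $\sigma_k=0$ if $\rho=\infty$. The second part of Theorem 2.3 provides a sequence with $\operatorname{ord}r\ge\rho$ and $\nu_e(a)\ge S_\rho(a)-O(1)$. □

In particular, $\lambda=\Theta(\infty)$ is the worst order of the exact chord method in the class $\omega$, and $1/\ln\lambda=\limsup N(a)/\ln a$.

**Corollary 3.4.** *For every modulus, $\Theta(\rho)=\lambda$ when $\rho\ge\varphi$, while for $1<\rho<\varphi$,*

$$\max\Big\{\frac1{\ln\rho},\frac1{\ln\lambda}\Big\}\le\frac1{\ln\Theta(\rho)}\le\frac1{\ln\rho}+\frac1{\ln\lambda}-\frac1{\ln\varphi}. \tag{3.4}$$

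*For every prescribed $\lambda\in(1,\varphi)$, each of the two bounds is attained by some modulus for all these $\rho$.*

*Proof.* The choices $s=a$ and $s=1$ in (3.3) give the left inequality, for every $\rho$. From $A_{k+1}\le A_k+A_{k-1}$ we get $N(s)\ge\ln s/\ln\varphi-C$. The supremum in (3.3) is therefore bounded if $\rho\ge\varphi$, and is at most $(1/\ln\rho-1/\ln\varphi)\ln a+C$ otherwise. This proves the first assertion and (3.4).

For $\omega(t)=t^p$ on $[0,1]$, with $p=\lambda^2-\lambda$, we have $A_k\asymp\lambda^k$. Then $N(s)=\ln s/\ln\lambda+O(1)$, and the left bound is attained.

For the right bound, let $\kappa=\ln\varphi/\ln\lambda>1$. Choose positive integers $n_i$ with $n_{i+1}>\kappa n_i+1$ and $n_{i+1}/n_i\to\infty$. Put $\xi_k=0$ if $n_i\le k<\kappa n_i$ for some $i$, and $\xi_k=1$ otherwise.

Start with $A_0=1$, $A_1=2$ and $g(s)=s$ on $[0,1]$. Continue $g$ and the sequence (2.1) together, giving $g$ the slope $\xi_k$ on $[A_{k-1},A_k]$. The increments $\Delta_k=A_{k+1}-A_k$ satisfy

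$$\Delta_0=\Delta_1=1,\qquad\Delta_{k+1}=\Delta_k+\xi_k\Delta_{k-1}.$$

They tend to infinity, so $g$ corresponds to a modulus.

A run of zeros in $(\xi_k)$ leaves the increment unchanged. A run of $l$ ones multiplies it by a factor between $\varphi^{l-1}$ and $\varphi^{l+1}$. There are $O(\ln k)$ runs up to the index $k$, and $\Delta_{k-1}\le A_k\le1+k\Delta_{k-1}$. Hence

$$\ln A_k=P_k\ln\varphi+O(\ln k),\qquad P_k=\xi_1+\dots+\xi_k .$$

Let $m_i=\lfloor\kappa n_i\rfloor$. We have $P_{n_i}\sim P_{m_i}\sim n_i$, and $P_k/k$ decreases only during the runs of zeros. Thus $\liminf P_k/k=1/\kappa$, and $\Theta(\infty)=\varphi^{1/\kappa}=\lambda$.

Finally, take $a=A_{m_i}$ and $s=A_{n_i}$ in (3.3). Since $\ln a\sim\ln s\sim n_i\ln\varphi$,

$$\frac1{\ln\Theta(\rho)}\ge\frac1{\ln\rho}+\frac{\kappa-1}{\ln\varphi},$$

which is the right-hand side of (3.4). □

Thus residuals of order $\varphi$ never lower the worst order in a class, whereas residuals of any order strictly between $\lambda$ and $\varphi$ may do so. To obtain (B) and (C), it remains to estimate $N$ directly from the modulus.

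**Lemma 3.5.** *There are $c,C>0$ such that*

$$c\,I(a)-C\le N(a)-\frac{\ln a}{\ln\varphi}\le C\,I(a)+C,\qquad a\ge A_0 .$$

*Proof.* Put $\varepsilon_j=h(A_j)/A_j\in[0,1]$ and $E_k=\varepsilon_1+\dots+\varepsilon_k$. We compare both quantities with $E_k$.

The numbers $V_k=A_k+(\varphi-1)A_{k-1}$ satisfy

$$V_{k+1}=\varphi V_k(1-z_k),\qquad z_k=\frac{h(A_{k-1})}{\varphi V_k}.$$

For $k\ge2$ we have $\varphi A_{k-1}\le V_k\le\varphi^2A_{k-1}$, so $\varphi^{-3}\varepsilon_{k-1}\le z_k\le\varphi^{-2}\varepsilon_{k-1}$. Hence $\varphi^{-3}\varepsilon_{k-1}\le-\ln(1-z_k)\le\varepsilon_{k-1}$. Summing and using $V_k\asymp A_k$, we find

$$\varphi^{-3}E_k-C\le k\ln\varphi-\ln A_k\le E_k+C .$$

For $j\ge2$, the interval $[A_j,A_{j+1}]$ has length $g(A_{j-1})$. On this interval $\varepsilon_j/2\le h(s)/s\le2\varepsilon_{j+1}$, and

$$g(A_{j-1})\le g(s)\le g(A_{j-1})+A_{j+1}-A_{j-1}\le3g(A_{j-1}).$$

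The integrand of $I$ equals $h(s)/(s\,g(s))$, so

$$\varepsilon_j/6\le I(A_{j+1})-I(A_j)\le2\varepsilon_{j+1}.$$

Thus $E_k/6-C\le I(A_k)\le2E_k+C$, which proves the lemma for $a=A_k$. Between consecutive $A_k$, each of $I(a)$, $N(a)$ and $\ln a$ changes by a bounded amount. □

**Theorem 3.6.** *Let $\omega$ be a modulus. Statement (B) holds if and only if $I(a)=o(\ln a)$, and statement (C) holds if and only if $I(a)=O(\ln a)$, as $a\to\infty$.*

*Proof.* By Lemma 3.5 we always have $\lambda\le\varphi$, and the two conditions on $I$ are equivalent to $\lambda=\varphi$ and to $\lambda>1$, respectively.

By Corollary 3.4, $\lambda=\varphi$ implies $\Theta(\rho)=\min\{\rho,\varphi\}$, and $\lambda>1$ implies $\Theta(\rho)>1$, for every $\rho>1$. Lemma 2.1 gives $\operatorname{ord}r\ge\operatorname{ord}e$, so sufficiency follows from Theorem 3.3.

The same theorem provides an exact sequence with $\operatorname{ord}r=\infty$ and $\operatorname{ord}e=\lambda$. This proves necessity. □

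**Remark 3.7.** Statement (C) does not require a Hölder condition. In the last example of Corollary 3.4, a run of $l\ge2$ zeros ending at $k$ gives $g(A_k)/A_k\le1/(l-1)$. That modulus is therefore not $O(t^p)$ for any $p>0$, although $\lambda$ may be arbitrarily close to $\varphi$. □

## 4. $q$-ORDERS OF INEXACT CHORD METHODS

For convergent inexact Newton iterates with a Lipschitz derivative, the condition $\|r_k\|=O(\|F(x_k)\|^{1+\theta})$, $0<\theta\le1$, is equivalent to $q$-order at least $1+\theta$ [4]. We examine the corresponding rule for (1.1),

$$\|r_k\|\le\psi(\|F(x_k)\|)\,\|F(x_k)\|, \tag{4.1}$$

where $\psi:[0,\infty)\to[0,\infty)$ is given.

In this section $F$ is of class $\omega(t)=t$ and, for $x,y$ near $x^*$,

$$\|[x,y;F]-[x,x^*;F]\|\le K\|y-x^*\|. \tag{4.2}$$

Both divided differences mentioned in Section 1 satisfy (4.2) when $F'$ is Lipschitz. Put $M(x)=[x,x^*;F]-F'(x^*)$. Then $\|M(x)\|\le K\|x-x^*\|$ and, uniformly in $x$ near $x^*$,

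$$[x,y;F]-[x^*,y;F]=M(x)+O(\|y-x^*\|). \tag{4.3}$$

**Theorem 4.1.** *Let $F$ be of class $\omega(t)=t$ and satisfy (4.2).*

1) *Suppose that $\psi(t)/t\to\infty$ as $t\to0$, and that $F$ is not affine on any neighbourhood of $x^*$. Then some sequence satisfying (1.1) and (4.1) converges to $x^*$ and has no $q$-order greater than one.*

2) *Suppose that $\psi(t)=O(t)$ as $t\to0$, and that $\|M(x)v\|\ge c\|x-x^*\|\,\|v\|$ for some $c>0$, all $v$ and all $x$ near $x^*$. Then every sequence satisfying (1.1) and (4.1) that converges to $x^*$ without reaching it has $\|e_{k+1}\|\asymp\|e_k\|^\varphi$.*

*Proof.* We may take $x^*=0$. We work in a ball where the divided differences have uniformly bounded inverses and $\|F(y)\|\asymp\|y\|$.

1) Call a pair $(x,y)$ *free* if

$$\big\|([x,y;F]-[0,y;F])y\big\|<\psi(\|F(y)\|)\,\|F(y)\| .$$

By (2.3), if $(x_{k-1},x_k)$ is free, then every sufficiently small $x_{k+1}$ is allowed by (4.1). By (4.3) and the assumption on $\psi$, for each $L$ there is $\delta>0$ such that

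$$\|M(x)\|\le L\|y\|,\quad0<\|y\|<\delta\quad\Longrightarrow\quad(x,y)\text{ is free}. \tag{4.4}$$

Start with a small $x_1\ne0$ and $x_0=2x_1$. This pair is free by (4.4). Suppose that the sequence has been constructed up to a free pair $(x_{k-1},x_k)$.

If $M(x_k)=0$, choose a sufficiently small $x_{k+1}$, of norm below $\|x_k\|/2$, with $F(x_{k+1})\ne F'(0)x_{k+1}$. Such points exist because $F$ is not affine near $0$. The pair $(x_k,x_{k+1})$ is free by (4.4), and $M(x_{k+1})\ne0$ because $M(x)x=F(x)-F'(0)x$. We may therefore assume that $M(x_k)v\ne0$ for some $v$.

Take $x_{k+1}=tv$ with $t>0$ small, and make the next step exact. By (2.3), (4.2) and (4.3),

$$x_{k+2}=t\,[x_k,0;F]^{-1}M(x_k)v+O(t^2).$$

Thus $\|x_{k+2}\|\asymp\|x_{k+1}\|\asymp t$ as $t\to0$. For small enough $t$, the pair $(x_{k+1},x_{k+2})$ is free by (4.4), both its norms are below $\|x_k\|/2$, and

$$\|x_{k+2}\|\ge\|x_{k+1}\|^{1+1/k}.$$

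Repeating the construction gives a sequence that converges to $0$ and satisfies the last inequality for infinitely many $k$. This excludes every $q$-order greater than one.

2) Here the classical argument for the exact scalar method applies; see [10], [12]. By (2.3), (4.1) and (4.3),

$$[x_{k-1},x_k;F]x_{k+1}=M(x_{k-1})x_k+O(\|x_k\|^2).$$

This gives first $\|x_{k+1}\|=o(\|x_k\|)$, and then $\|x_{k+1}\|\asymp\|x_{k-1}\|\,\|x_k\|$. The numbers $d_k=\ln\|x_k\|-\varphi\ln\|x_{k-1}\|$ consequently satisfy $d_{k+1}=-d_k/\varphi+O(1)$, so they are bounded. □

**Remark 4.2.** A scalar $C^2$ function with $f(x^*)=0$ and $f'(x^*)f''(x^*)\ne0$ satisfies the assumptions on $F$ in both parts. For such a function, the rule $|r_k|\le|f(x_k)|^{1+\theta}$ guarantees a $q$-order greater than one for all sequences (1.1) converging to $x^*$ exactly when $\theta\ge1$. □
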